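# A discrete hierarchy for frequency prediction of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of total functions is $(m,n)$-predictable if a deterministic algorithm, reading any $n$ distinct members of the class, eventually predicts the next values of at least $m$ of them. We prove that for every class the supremum of the possible ratios $m/n$ is $0$ or one of $1,\frac12,\frac13,\dots$. These are the break points of probabilistic identification in the limit. More precisely, let $k=\lfloor n/m\rfloor$. Every $(m,n)$-predictable class is $(M,N)$-predictable with $M\ge N/k-O(N^{1-\gamma})$, where $\gamma>0$ depends only on $k$, and the coefficient $1/k$ is optimal. The worst-case loss $N/k-M$ is bounded if $k=1$ or $m$ divides $n$. In all other cases it grows at least like a positive power of $N$, even for classes of recursive functions. The amplification, and hence the restriction on the supremum, also holds for parallel EX- and BC-identification and for Rose's frequency computation.

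## 1 Introduction

A probabilistic algorithm is right for a fixed share of its coin tosses. A frequency algorithm has no coins and is right for a fixed share of its inputs. How far does this analogy go? A good test is amplification: can a share of correct answers be turned into a larger share?

Frequency algorithms go back to G. Rose [16]. He called a function $(m,n)$-computable if a total algorithm, given any $n$ distinct arguments, proposes $n$ values of which at least $m$ are right. B.A. Trakhtenbrot [18] proved that such a function is recursive if $2m>n$. Inclusions between frequency classes were studied by M. Kummer and F. Stephan [13] and, under time bounds, by M. Hinrichs and G. Wechsung [9].

For identification of recursive functions in the limit [8], the probabilistic side of the analogy is completely known. L. Pitt [14] proved that a success probability $p>\frac1{k+1}$ can be raised to $\frac1k$, and in general no further. L. Pitt and C.H. Smith [15] found the same break points for teams. They occur again when one counts the correct conjectures made about a single function [11, 14]. That model is also called frequency identification, but it is different from Rose's.

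Rose's model, with $n$ distinct target functions, was studied for finite identification by E. Kinber, C.H. Smith, M. Velauthapillai and R. Wiehagen [10]. Kummer and Stephan [12] related its inclusion problem to finite games. K. Balodis, I. Kucevalovs and R. Freivalds [2] introduced the model for prediction in the limit. We recall their definition, writing $f[p]=\langle f(0),\dots,f(p-1)\rangle$.

**Definition 1.** *An $n$-ary predictor is a tuple $F=(F_1,\dots,F_n)$ of partial recursive functions. It succeeds on the member $f_i$ of a tuple $(f_1,\dots,f_n)$ of total functions if $F_i(f_1[p],\dots,f_n[p])$ is defined and equal to $f_i(p)$ for all but finitely many $p$. A class $U$ is $(m,n)$-predictable, where $0\le m\le n$, if some predictor succeeds on at least $m$ members of every $n$-tuple of distinct functions from $U$.*

The paper [2] asks how predictability for one pair of parameters is related to predictability for another. It shows that each additional permitted failure adds power, by means of classes on which the number of failures stays bounded as $n$ grows. This leaves open which *shares* of success can be reached.

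**Definition 2.** *The frequency of $U$ is the supremum of $m/n$ over all pairs for which $U$ is $(m,n)$-predictable. By $M_{m,n}(N)$ we denote the largest $M\le N$ such that every $(m,n)$-predictable class is $(M,N)$-predictable.*

Cutting $N$ functions into $n$-tuples only preserves the ratio $m/n$. We prove that
$$\lim_{N\to\infty}\frac{M_{m,n}(N)}{N}=\frac1{\lfloor n/m\rfloor}\qquad(1\le m\le n).$$
Thus frequency prediction has exactly Pitt's break points. Unlike a probability, however, a frequency need not reach its break point. For example, an algorithm predicting 2 functions out of 5 can be converted into one predicting $49.9\%$ of a larger tuple, but in general into none predicting $50\%$.

Pitt's argument alone does not give this. It would assign one of $k$ strategies to each target function at random. A frequency algorithm must work on every tuple, so its failures may be placed after the assignment is known. Most of our work goes into overcoming this difficulty.

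## 2 Results

We fix $1\le m\le n$ and put $k=\lfloor n/m\rfloor$. All constants may depend on $m$ and $n$.

As in [1, 12], a game separates the combinatorics from the recursion theory. Let $N\ge n$ and $X=\{1,\dots,N\}$. An *expert at $x$* is a pair $(S,x)$, where $S$ is an $n$-element subset of $X$ and $x\in S$. A *selection* is a set $G$ of experts such that $G(S)=\{x:(S,x)\in G\}$ has exactly $m$ elements for every $S$.

**Definition 3.** *In round $t=1,2,\dots$ of the $(M,N)$-game, Adversary names a selection $G_t$. Learner then chooses a set $B_t$ of points not chosen before, and these points get the stamp $t$. A point $x$ with stamp $s<t$ is alive in round $t$ if some expert at $x$ belongs to both $G_s$ and $G_t$. Otherwise it is dead in that round. Let $\alpha_t$ be the number of points alive in round $t$. Learner loses as soon as $\alpha_t+|B_t|<M$, and wins if this never happens.*

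*The easy $(M,N)$-game is defined in the same way, with $G_1\cup\dots\cup G_s$ in place of $G_s$.*

**Lemma 1.** *If Learner has a winning strategy in the $(M,N)$-game, then every $(m,n)$-predictable class is $(M,N)$-predictable.*

**Proof.** We rank and dovetail experts, as is usual in inductive inference [6, 15]. Let $F$ be an $(m,n)$-predictor for the class, and let $f_1,\dots,f_N$ be distinct members of the class. The expert $(S,x)$ predicts $f_x$ by running $F$ on the functions $f_y$, $y\in S$. Some selection $G^*$ consists of successful experts. Let $E$ be the set of experts that output a wrong value only finitely often. Then $G^*\subseteq E$.

Suppose the values at $p$ are to be predicted. For each expert $e$, let $\ell_e(p)$ be the largest argument below $p$ at which $e$ outputs a wrong value within $p$ steps, or $0$ if there is none. Order the experts by increasing $\ell_e(p)$. Order the selections by the position of their last expert. Ties are broken in a fixed way.

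Run Learner's strategy against the Adversary who names the selections in this order, each $N+1$ times in a row. This uses only a fixed finite part of the strategy. If $x$ gets stamp $s$, dovetail the predictions for $f_x(p)$ of the experts at $x$ in $G_s$, and output the first value obtained.

The numbers $\ell_e(p)$ stabilize for $e\in E$ and tend to infinity for $e\notin E$. So for large $p$ the selections contained in $E$ come first, and this part of the play does not depend on $p$. In one of the $N+1$ rounds with $G^*$ nothing is stamped, so at least $M$ points are alive in that round. For each of them we dovetail a fixed subset of $E$ that contains a successful expert. Hence we succeed on these points. □

**Theorem 1.** *There is a constant $C$ such that for all $N\ge\max(n,2)$,*
$$M_{m,n}(N)\ \ge\ \frac Nk-CN\left(\frac{\log N}{N}\right)^{1/(4k+2)}.$$

The idea is as follows. When some stamped points die, Learner stamps about equally many new points that look like them with respect to the earlier selections. Points that look alike can replace one another inside an $n$-element set. So if $k$ large generations of such points died together, some $n$-element set would contain $k+1$ disjoint $m$-element sets, which is impossible. The difficulty is to keep the generations alike while Adversary kills arbitrary parts of them.

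A *weight* is a vector $w\in[0,1]^X$, and $|w|$ is the sum of its coordinates. For nonempty $\mathcal A\subseteq\mathbb R^X$ put
$$\|v\|_{\mathcal A}=\sup_{\psi\in\mathcal A}\langle\psi,v\rangle,\qquad \operatorname{Rad}(\mathcal A)=\mathbb E\,\|\varepsilon\|_{\mathcal A},$$
where $\varepsilon$ is uniform in $\{-1,1\}^X$. Neither quantity changes when $\mathcal A$ is replaced by its convex hull. A *family* is a compact convex subset of $[-1,1]^X$ containing $0$. For a family, $\|\cdot\|_{\mathcal A}$ is nonnegative and subadditive, though not necessarily symmetric. We use two standard facts.

**Contraction inequality.** [17, Lemma 26.9] If a $c$-Lipschitz function is applied to every coordinate of every vector of a bounded set $\mathcal A$, the resulting set $\mathcal A'$ satisfies $\operatorname{Rad}(\mathcal A')\le c\operatorname{Rad}(\mathcal A)$.

**Union inequality.** If $\mathcal A_1,\dots,\mathcal A_K\subseteq[-1,1]^X$, then $\operatorname{Rad}(\bigcup_i\mathcal A_i)\le\max_i\operatorname{Rad}(\mathcal A_i)+\sqrt{2N\ln K}$.

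The second fact combines the bounded differences inequality with the maximal inequality for sub-Gaussian variables [5, Sections 6.1 and 2.5].

For families $\mathcal A,\mathcal B$, let $\mathcal A\circ\mathcal B$ be the convex hull of the vectors
$$\chi-\min\big((\chi-\psi)^+,\lambda\big),\qquad \psi\in\mathcal A,\quad \chi\in\mathcal B,\quad \lambda\ge0. \tag{1}$$
Here $\lambda$ is a real number and the operations are coordinatewise. The vector (1) lies between $\min(\psi,\chi)$ and $\chi$. It equals $\chi$ for $\lambda=0$ and does not depend on $\lambda$ for $\lambda\ge2$. Thus $\mathcal A\circ\mathcal B$ is a family containing $\mathcal B$. We shall iterate this operation and estimate the result layer by layer, as is done for neural networks [3].

**Lemma 2.** *Let $\mathcal A,\mathcal B$ be families. Then:*

*1) $\operatorname{Rad}(\mathcal A\circ\mathcal B)\le\operatorname{Rad}(\mathcal A)+\operatorname{Rad}(\mathcal B)+\sqrt{2N\ln(2N+1)}+1$;*

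*2) if a random vector $\xi\in[-1,1]^X$ has independent coordinates of mean zero, then $\mathbb E\|\xi\|_{\mathcal A}\le\operatorname{Rad}(\mathcal A)$.*

**Proof.** For fixed $\lambda$, the vector (1) equals $\frac12(\psi+\chi)+g(\chi-\psi)$, where $g(v)=v/2-\min(v^+,\lambda)$ is $\frac12$-Lipschitz. By contraction and the symmetry of $\varepsilon$, the set of these vectors has $\operatorname{Rad}$ at most $\operatorname{Rad}(\mathcal A)+\operatorname{Rad}(\mathcal B)$. Rounding $\lambda\in[0,2]$ to a multiple of $1/N$ changes a scalar product with $\varepsilon$ by at most $1$. The union inequality now gives 1).

For 2), given $\xi$, choose independent signs with $\Pr(\varepsilon_x=1)=(1+\xi_x)/2$. Then $\varepsilon$ is uniform and $\mathbb E(\varepsilon\mid\xi)=\xi$. Apply Jensen's inequality. □

The next lemma cuts matching dead parts out of several similar weights without increasing the total error.

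**Lemma 3.** *Let $\nu,a_1,\dots,a_j$ be weights, let $\mathcal A_i,\mathcal B_i$ $(1\le i\le j)$ be families, and let $Z\subseteq X$. Put $\alpha=\sum_i|a_i1_{X\setminus Z}|$. There are weights $w\le\nu$ and $z_i\le a_i1_Z$ such that $|w|\ge|\nu|-\alpha$ and*
$$\sum_i\Big(\|z_i-w\|_{\mathcal A_i}+\|(a_i-z_i)-(\nu-w)\|_{\mathcal B_i}\Big)\le\sum_i\|a_i-\nu\|_{\mathcal A_i\circ\mathcal B_i}. \tag{2}$$

**Proof.** The tuples $(w,z_1,\dots,z_j)$ satisfying the conditions before (2) form a nonempty compact convex set. By the minimax theorem we may fix $\psi_i\in\mathcal A_i$ and $\chi_i\in\mathcal B_i$ first, and choose the tuple afterwards. Put $v_i=\chi_i-\psi_i$ and $v=\sum_i v_i$. The expression to be bounded is
$$J=\sum_i\langle\chi_i,a_i-\nu\rangle-\sum_i\langle v_i,z_i\rangle+\langle v,w\rangle.$$

If $\nu$ has mass at most $\alpha$ on $\{v>0\}$, obtain $w$ by removing this mass, and put $\lambda=0$. Otherwise obtain $w$ by removing mass $\alpha$ from $\nu$ in order of decreasing $v$, and let $\lambda>0$ be the maximum of $v$ on the support of $w$. In both cases $v\le\lambda$ on the support of $w$, $v\ge\lambda$ on the support of $\nu-w$, and $\lambda|\nu-w|=\lambda\alpha$.

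Put $c_i=\min(v_i^+,\lambda)$. Since $\min(v,\lambda)\le\sum_ic_i$, we have
$$\langle v,w\rangle=\langle\min(v,\lambda),\nu\rangle-\lambda\alpha\le\sum_i\langle c_i,\nu\rangle-\lambda\alpha.$$
Let $z_i$ be the restriction of $a_i$ to $Z\cap\{v_i>0\}$. Then
$$\sum_i\langle v_i,z_i\rangle\ge\sum_i\langle c_i,a_i1_Z\rangle\ge\sum_i\langle c_i,a_i\rangle-\lambda\alpha.$$
Hence $J\le\sum_i\langle\chi_i-c_i,\,a_i-\nu\rangle$. Finally, $\chi_i-c_i\in\mathcal A_i\circ\mathcal B_i$. □

We now say what it means for points to look alike. Let $y\in X^n$ have distinct entries. Its *pattern* in round $t$ is the set of the $m$ positions $r$ with $y_r\in G_t(\{y_1,\dots,y_n\})$. Given rounds $t_1<\dots<t_i$, where $i\le k$, let $\Omega(Q_1,\dots,Q_i)$ be the set of tuples with distinct entries whose patterns in these rounds are $Q_1,\dots,Q_i$.

A *test* is the constant $1$, or a function on $X$ obtained from the indicator of such a set by fixing all coordinates but one. Let $T(t_1,\dots,t_i)$ be the convex hull of the tests and their negatives. There are at most $1+n2^{nk}N^{n-1}$ tests. By the union inequality, $\operatorname{Rad}(T(t_1,\dots,t_i))=O(\sqrt{N\log N})$.

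**Lemma 4.** *There is a constant $C_0$ with the following property. Let $t_1<\dots<t_{k+1}$. For $i\le k$, let $z_i$ be a weight supported on points of stamp $t_i$ that are dead in all the rounds $t_{i+1},\dots,t_{k+1}$. If $w$ is a weight and $\|z_i-w\|_{T(t_1,\dots,t_i)}\le\delta$ for all $i\le k$, then $|w|\le C_0(1+\delta)$.*

**Proof.** Put $W=|w|$. We may assume $W>\delta$. The constant test then gives $|z_i|\le2W$.

We choose disjoint $m$-element sets of positions $Q_1,\dots,Q_k$ one after another. Let $\mu_i$ be the product weight on $X^n$ with the factor $z_l$ at the positions in $Q_l$, for $l\le i$, and the factor $w$ elsewhere. Let $V_i$ be the $\mu_i$-weight of $\Omega(Q_1,\dots,Q_i)$. Since $w\le1$, we have $V_0\ge W^n-n^2W^{n-1}$.

Let $1\le i\le k+1$, and consider a tuple in $\Omega(Q_1,\dots,Q_{i-1})$ of positive $\mu_{i-1}$-weight. Its pattern in round $t_i$ is disjoint from $Q_1,\dots,Q_{i-1}$. Indeed, a position shared with $Q_l$ would hold a point of the support of $z_l$ that is alive in round $t_i$.

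Therefore, for $i\le k$, we can choose $Q_i$ disjoint from the earlier sets so that $\Omega(Q_1,\dots,Q_i)$ has $\mu_{i-1}$-weight at least $2^{-n}V_{i-1}$. Replace $w$ by $z_i$ at the positions of $Q_i$, one at a time. With the other coordinates fixed, the indicator of $\Omega(Q_1,\dots,Q_i)$ is a test. So each replacement changes the weight by at most $\delta(2W)^{n-1}$. It follows that
$$V_k\ge2^{-nk}(W^n-n^2W^{n-1})-km\,\delta\,(2W)^{n-1}.$$
On the other hand, the case $i=k+1$ of the preceding paragraph gives $V_k=0$, because $(k+1)m>n$. Dividing by $W^{n-1}$ proves the lemma. □

**Proof of Theorem 1.** We construct a strategy for Learner. Put $L=\lceil(N/\log N)^{1/(4k+2)}\rceil$. For $T=T(t_1,\dots,t_i)$ define families $T^j_u$, where $1\le j\le k+1$ and $0\le u\le L$, by
$$T^j_0=T^{k+1}_u=T,\qquad T^j_u=T^{j+1}_{u-1}\circ T^j_{u-1}\quad(j\le k,\ u\ge1).$$
They increase with $u$. Choose $b=O(\sqrt{N\log N})$ exceeding $\sqrt N$, every possible $\operatorname{Rad}(T)$, and $\sqrt{2N\ln(2N+1)}+1$. By Lemma 2 and induction on $u$,
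$$\operatorname{Rad}(T^j_u)+b\le2b(u+1)^{k+1-j}.$$
So all these families have $\operatorname{Rad}$ at most $\rho=2b(L+1)^k$. Put
$$\eta=(2k+3)\rho(L+1)^k,\qquad M=\left\lfloor\frac Nk-(2C_0+2)\eta-\frac NL\right\rfloor.$$
We have $\eta=O(L^{2k}\sqrt{N\log N})=O(N/L)$. By Lemma 1 it suffices to win the $(M,N)$-game, and we may assume $M\ge1$.

If $\alpha_t\ge M$, Learner does nothing in round $t$. The other rounds are *active*. Let $u$ be $L$ minus the number of completed active rounds.

*Groups.* Learner keeps a collection of groups. A group of depth $j\le k$ has a label $(t_1,\dots,t_j)$ consisting of increasing active rounds, and weights $a_1,\dots,a_j,\nu$. Two conditions are maintained.

(a) The weight $a_i$ is supported on points of stamp $t_i$ that were dead in the rounds $t_{i+1},\dots,t_j$. The sum of all weights $a_i$ of all groups is at most $1$ at every point.

(b) If $j<k$, then $\nu=1_P/(k-j)$ for a set $P$ of unstamped points, called the *pool* of the group. Different groups have disjoint pools.

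The *error* of a group is $\sum_{i\le j}\|a_i-\nu\|_{T(t_1,\dots,t_i)^j_u}$. The *defect* is the sum of all errors plus $\big|N/k-\sum|\nu|\big|$, the last sum being over all groups. Initially there is one group, of depth $0$ and with pool $X$. The defect is then $0$.

*An active round.* Let round $t$ be active and let $u\ge1$. Apply Lemma 3 to every existing group, taking for $Z$ the set of points dead in round $t$ and
$$\mathcal A_i=T(t_1,\dots,t_i)^{j+1}_{u-1},\qquad \mathcal B_i=T(t_1,\dots,t_i)^j_{u-1}.$$
The right side of (2) is the error of the group. We obtain weights $w,z_1,\dots,z_j$ for each group.

Groups of depth $k$ are left unchanged, and their errors do not grow when $u$ decreases. Each group of depth $j<k$ is split as follows. Put $h=k-j$. Independently, place each point $x$ of its pool in one of three sets $B,P',P''$, with probabilities $w(x)$, $(h-1)w(x)$ and $1-hw(x)$. This is possible because $w\le\nu$. Define
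$$\nu'=\begin{cases}1_{P'}/(h-1)&\text{if }h>1,\\ 1_B&\text{if }h=1,\end{cases}\qquad\qquad \nu''=1_{P''}/h.$$
Stamp the points of $B$. Create a group with label $(t_1,\dots,t_j,t)$ and weights $z_1,\dots,z_j,1_B,\nu'$. Give the old group the weights $a_1-z_1,\dots,a_j-z_j,\nu''$. Conditions (a) and (b) are preserved.

Each of the vectors
$$\xi_1=1_B-w,\qquad\xi_2=w-\nu',\qquad\xi_3=(\nu-w)-\nu''$$
has independent coordinates of mean zero in $[-1,1]$. By (2) and subadditivity, the errors of the two groups, measured with $u-1$, together exceed the old error by at most a sum of $2j+2$ terms. One of these terms has the form $\|\xi_1\|$, $j+1$ have the form $\|\xi_2\|$, and $j$ have the form $\|\xi_3\|$. Each is taken in a family that is fixed before the random choice.

Let $\sigma$ be the sum of these terms and of the three numbers $|\langle1,\xi_l\rangle|$. By Lemma 2 and $\sqrt N\le\rho$, we have $\mathbb E\sigma\le(2k+3)\rho$. Learner picks an outcome with $\sigma\le(2k+3)\rho$, so the strategy is deterministic. The split raises the defect by at most $\sigma$ and stamps at least $|w|-\sigma$ points.

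*Counting.* Different groups have different labels. So at most $(L+1)^k$ groups appear in the first $L$ active rounds, and the sum of all numbers $\sigma$ is at most $\eta$. In particular, the defect stays at most $\eta$.

By (a), the numbers $\alpha$ of Lemma 3 add up to at most $\alpha_t$. Hence the weights $w$ of round $t$ have total mass at least $N/k-\eta-\alpha_t$. By (2), Lemma 4 applies to each group of depth $k$, with $t_{k+1}=t$ and with $\delta$ equal to the error of the group. These groups therefore account for mass at most $C_0((L+1)^k+\eta)\le2C_0\eta$. Consequently
$$|B_t|\ \ge\ \frac Nk-\alpha_t-(2C_0+2)\eta\ \ge\ M-\alpha_t+\frac NL.$$
Learner does not lose in this round, and stamps more than $N/L$ points. There are only $N$ points, so there are fewer than $L$ active rounds. Thus the assumption $u\ge1$ always holds. □

Can the coefficient $1/k$ be improved, and is an error term needed?

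**Theorem 2.** *There is an $(m,n)$-predictable class $U_{m,n}$ of total recursive functions such that, whenever $U_{m,n}$ is $(M,N)$-predictable:*

*1) $M\le N/k$;*

*2) if $k\ge2$ and $m$ does not divide $n$, then $M<N/k$, and for all sufficiently large $N$ we have $M\le N/k-cN^{1/(10m)}$ with a constant $c>0$.*

We first turn strategies of Adversary into a diagonalization. The class is built in blocks, and the value at $0$ of each function lists programs for all earlier blocks. This coding comes from Theorem 3 of [2].

**Lemma 5.** *There is an $(m,n)$-predictable class $U_{m,n}$ of total recursive functions with the following property. If $N\ge n$ and Adversary can make Learner lose the easy $(M,N)$-game within $k+1$ rounds, then $U_{m,n}$ is not $(M,N)$-predictable.*

**Proof.** A *task* consists of such a pair $(M,N)$, such a strategy, and a program for an $N$-ary predictor $F$. Tasks are finite objects, and we list them all. For task number $a$ we build a block of functions $f_x$, $x\in X$. The value $f_x(0)$ codes $a$, $x$, the task, and programs for all functions of the earlier blocks.

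*Construction of a block.* We keep a table $g(x,p)$. Column $0$ holds the values just described, and all other entries are initially $0$. Every point has a *level* in $\{1,\dots,k+2\}$, initially $1$.

Let $B_i$ be the set of points of level $i$. Taken as Learner's moves against the strategy, these sets determine the round $r\le k+1$ in which Learner loses, and the selections $G_1,\dots,G_r$. The *guards* of a point $x$ of level $i\le r$ are the experts at $x$ in $G_1\cup\dots\cup G_i$. All these objects are recomputed when the levels change.

Each stage $s=1,2,\dots$ receives a *rank*, and at some stages experts *seal* cells. Let $1\le p<s$ and let $x$ have level $i\le r$. The cell $(x,p)$ is *vulnerable* at stage $s$ if:

- the stages $p,\dots,s-1$ all had rank greater than $i$;
- no guard of $x$ has sealed this cell;
- $F_x$, applied to the columns $0,\dots,p-1$ of the current table, outputs $g(x,p)$ within $s$ steps.

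If there are vulnerable cells, take the first one among those with the least $i$. Add $1$ to $g(x,p)$. Give level $i+1$ to $x$ and to all points of level greater than $i$. This stage is a *refutation* of $x$ and has rank $i$.

Otherwise the stage is a *reset* and has rank $r$. Each expert $(S,x)\in G_r$ seals all cells $(x,p)$, $1\le p\le s$, for which the stages $p,\dots,s$ have rank at least $r$. All points of level at least $r$ get level $r$.

*The functions are recursive.* Let $j$ be the least rank that occurs infinitely often, and let all stages from $s_0$ on have rank at least $j$. From then on $r\ge j$, and $B_1,\dots,B_{j-1}$ and $G_1,\dots,G_j$ are constant. A refutation of rank $j$ removes a point from $B_j$, and stages of greater rank do not change $B_j$. So there are infinitely many resets of rank $j$.

After a stage $s\ge s_0$ of rank $j$, the columns up to $s$ never change. The rows of the table therefore converge to total functions $f_x$, which can be computed from $j$ and $s_0$.

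*The predictor $F$ succeeds on fewer than $M$ of them.* Suppose $x$ has final level $i<j$ and is dead in round $j$ of the easy game. Then no guard of $x$ belongs to $G_j$. If stage $p\ge s_0$ has rank $j$, only experts of $G_j$ can ever seal $(x,p)$. If $F$ predicted $f_x(p)$ correctly, this cell would be vulnerable at all late stages, forcing a rank below $j$. So $F$ fails on $f_x$.

It also fails on $f_x$ if $x$ is refuted infinitely often at rank $j$. Indeed, after $s_0$ these refutations create permanent mistakes at distinct arguments.

Take two consecutive resets of rank $j$ after $s_0$, so late that only points of this last kind are still refuted at rank $j$. Just before the second reset, every point of level greater than $j$ has been refuted at rank $j$ since the first. Thus $F$ can succeed only on the current $B_j$ and on the points alive in round $j$. Learner loses in that round, so there are fewer than $M$ such points.

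*The union of the blocks is $(m,n)$-predictable.* Let the expert $(S,x)$ predict $f_x(p)$ by simulating the construction until it seals $(x,p)$, and then giving the current entry. Suppose $(S,x)\in G_j$ and $p\ge s_0$. This expert seals the cell no later than the first reset of rank $j$ at a stage $s\ge p$. A later change of the cell would have rank at least $j$. But then the expert would be a guard of $x$, and the change would be forbidden. So all experts of $G_j$ succeed.

Given $n$ distinct functions from the union, read their values at $0$ and find the highest block represented. Predict the functions of lower blocks by the listed programs. Extend the set of points represented in the highest block to an $n$-element set $S$, and use the experts $(S,x)$ for these points. At most $n-m$ of them fail. □

For part 2) of Theorem 2, Adversary needs a set system that has large discrepancy although it is very simple on every small set. We obtain it by the deletion method of P. Erdős [7].

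**Lemma 6.** *Let $N$ be sufficiently large and let $N/(2k)\le M\le N/2$. Put $D=N^{1/(10m)}/\sqrt{8k}$. There is a system $\mathcal R$ of subsets of $X$ such that:*

*1) for any two disjoint $M$-element sets $B,B'$, some $R\in\mathcal R$ satisfies $|B'\cap R|-|B\cap R|\ge D$;*

*2) any $2m$ distinct points can be listed as $p_1,q_1,\dots,p_m,q_m$ so that, for each $R\in\mathcal R$, at most one $i$ has $p_i\notin R$ and $q_i\in R$.*

**Proof.** Put $d=N^{1/(5m)}$. Take $40N$ independent random sets, each containing every point independently with probability $d/N$.

For fixed $B,B'$, the difference in 1) is a sum of independent bounded variables. It has mean $0$ and variance $2M(d/N)(1-d/N)\ge d/(2k)=4D^2$. By the Berry–Esseen theorem it is at least $D$ with probability at least $1/4$, provided $N$ is large. By Chernoff's bound, the probability that fewer than $5N$ of our sets serve the pair $B,B'$ is at most $e^{-5N/4}$. There are at most $3^N$ pairs. So, with probability tending to $1$, every pair is served by at least $5N$ sets.

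In the incidence graph of points and sets, the expected number of cycles of length at most $4m$ is at most
$$\sum_{j=2}^{2m}N^j(40N)^j(d/N)^{2j}=O(N^{4/5}).$$
Fix an outcome in which every pair is served by at least $5N$ sets and there are fewer than $N$ such cycles. Delete one set from each of these cycles. The remaining system satisfies 1).

Let $Y$ be a nonempty set of at most $2m$ points. Call $R$ *relevant* if $|R\cap Y|\ge2$. Some $q\in Y$ lies in at most one relevant set. Otherwise the incidence graph of $Y$ and the relevant sets would have minimum degree at least $2$, and so would contain a cycle of length at most $4m$.

Start with the given $2m$ points as $Y$, and take such a point as $q_1$. Let $p_1$ be another point of $Y$, chosen in the relevant set containing $q_1$ if there is one. Remove both points from $Y$ and repeat. If $R$ contains $q_i$ and $q_{i'}$ with $i<i'$, then $R$ was relevant at step $i$, and hence $p_i\in R$. This proves 2). □

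**Proof of Theorem 2.** Take the class of Lemma 5 and suppose it is $(M,N)$-predictable. Then it is $(hM,hN)$-predictable for every positive integer $h$. So in 1) we may assume $N\ge n$. Let Adversary name $k$ pairwise disjoint selections. No point is ever alive, so Learner must stamp at least $M$ points in each round. By Lemma 5, $kM\le N$.

Now let $k\ge2$ and $n\ge km+1$, and let $N$ be large. We may assume $M\ge N/(2k)$, and $M\le N/2$ by 1). Take $\mathcal R$ from Lemma 6. In every $n$-element set $S$ fix $k-2$ disjoint $m$-element sets, $2m$ further points listed as $p_1,q_1,\dots,p_m,q_m$ according to Lemma 6, and one more point $o$. We describe what Adversary selects in $S$.

In the first $k-2$ rounds it selects the fixed sets. In round $k-1$ it selects $p_1,\dots,p_m$. Write $B=B_{k-1}$. In round $k$ it selects $q_i$ if $p_i\in B$, and $p_i$ otherwise. Write $B'=B_k$. No point is alive in any of these rounds of the easy game. So, unless Learner has already lost, each of $B_1,\dots,B_k$ has at least $M$ points.

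Applying Lemma 6 to $M$-element subsets of $B$ and $B'$, Adversary finds $R\in\mathcal R$ with
$$|B'\cap R|-|B\cap R|\ge D-(|B|-M).$$
In round $k+1$ it selects $q_i$, unless $p_i\in B$ and $q_i\in B'\cap R$. In that case it selects $p_i$ if $p_i\in R$, and $o$ otherwise. The point $o$ is needed for at most one $i$, so this defines a selection.

A selected expert $(S,q_i)$ can make its point alive only if $p_i\in B$ and $q_i\in B'$, and then $q_i\notin R$. A selected point $p_i$ lies in $B\cap R$. The expert $(S,o)$ has not been named before. Therefore
$$\alpha_{k+1}\le|B\cap R|+|B'\setminus R|\le|B|+|B'|-M-D.$$
To survive, Learner needs $|B|+|B'|+|B_{k+1}|\ge2M+D$, and hence $N\ge kM+D$. By Lemma 5, $M\le(N-D)/k$.

Finally, if $M=N/k$ held for some $N$, the pairs $(hM,hN)$ with large $h$ would contradict this bound. □

We can now list the frequencies that a class may have.

**Theorem 3.** *The frequency of every class of total functions is $0$ or $1/j$ for a positive integer $j$. Moreover:*

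*1) for every $j\ge1$ there is a class of total recursive functions of frequency $1/j$ for which the supremum is attained;*

*2) for every $j\ge2$ there is a class of total recursive functions of frequency $1/j$ for which it is not attained.*

**Proof.** Suppose the frequency of $U$ lies in $(\frac1{j+1},\frac1j]$. Then $U$ is $(m,n)$-predictable for some pair with $m/n$ in this interval, so that $\lfloor n/m\rfloor=j$. By Theorem 1 the frequency is $1/j$. By Theorems 1 and 2, the class $U_{1,j}$ proves 1) and the class $U_{2,2j+1}$ proves 2). □

**Theorem 4.** *The difference $N/k-M_{m,n}(N)$ is bounded as $N\to\infty$ if and only if $k=1$ or $m$ divides $n$.*

**Proof.** By Theorem 2 the difference is nonnegative, and it is unbounded outside these two cases. If $n=km$, cutting the input into $n$-tuples gives $M_{m,n}(N)\ge m\lfloor N/n\rfloor>N/k-m$.

If $k=1$, put $d=n-m$, so that $n\ge2d+1$. Let Learner stamp all points in round $1$. Suppose $2d+1$ points are dead in round $t$, and let $S$ contain them. The set $G_1(S)\cap G_t(S)$ misses at most $2d$ points of $S$, so one of these points is alive, a contradiction. Lemma 1 gives $M_{m,n}(N)\ge N-2d$. □

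In the remaining cases the difference lies between two positive powers of $N$ with exponents below $1$. We have not determined its exact order.

Does amplification depend on the task being prediction? Consider a total algorithm that reads $f_1[p],\dots,f_n[p]$ and outputs, for each $p$, one program for each function. It EX-identifies $f_i$ if the programs for $f_i$ converge to a correct one. It BC-identifies $f_i$ if all but finitely many of them are correct. As in Definition 1, this gives $(m,n)$-EX-identifiable and $(m,n)$-BC-identifiable classes.

**Theorem 5.** *The bound of Theorem 1 also holds for $(m,n)$-EX-identifiable classes, for $(m,n)$-BC-identifiable classes, and for $(m,n)$-computable functions. In each of these models, the supremum of the possible ratios for a given class or function is $0$ or the reciprocal of a positive integer.*

**Proof.** Only Lemma 1 has to be adapted. The second assertion then follows as in Theorem 3. The experts are obtained from the given algorithm as before.

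For EX, let $\ell_e(p)$ be the time of the last mind change of $e$ up to $p$. Let $E$ consist of the experts that converge. For a point $x$ of stamp $s$, take the current programs of the experts at $x$ in $G_s$. Discard those found within $p$ steps to contradict $f_x[p]$, and output a canonical program that dovetails the rest. For the $M$ points found in Lemma 1 this list stabilizes. It then contains a correct program and no program giving a wrong value.

For BC, let $\ell_e(p)$ be the last time up to $p$ at which $e$ output a program found within $p$ steps to contradict the data. Let $E$ consist of the experts that only finitely often output a program giving a wrong value. Output a program that dovetails the current programs of the experts at $x$ in $G_s$. For the same $M$ points, this program is correct for all large $p$.

For the computation of a function on $N$ distinct arguments, each expert proposes one value. Let Adversary name, $N+1$ times each, all selections in which any two experts at the same point agree. A selection $G^*$ of correct experts is among them. At a point of stamp $s$ output the common value of its experts in $G_s$. Where this gives no value, output $0$. At least $M$ points are alive in some round with $G^*$, and their values are correct. □

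For computation with $k=1$, Trakhtenbrot's theorem is stronger than Theorem 5. We also claim no novelty for the computation of $\{0,1\}$-valued functions, which belongs to the theory of approximable sets [4]. The limitations in Theorem 2 have been proved here for prediction only.
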